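# Unpaired distribution matching hallucinates in high-dimensional inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reconstruction operators learned from unpaired data by minimizing an expected data-fidelity plus a Wasserstein distance to the ground-truth distribution, as in unrolled adversarial regularization (UAR). We prove that this principle can fail with unlimited data, exact optimization, and clean and noisy samples drawn from the same population. For a broad class of linear forward operators and any permutation of $k$ image classes, we construct a ground-truth distribution on which UAR applies that permutation, whatever the regularization parameter. A linear rule reads the true class from the same data with exponentially small error. For a simple model of images with at least three grey levels, no construction is needed: UAR misplaces the latent parameter of almost every image as the resolution grows. In this model we also classify the objectives built from a sufficiently regular, strictly convex pixelwise fidelity and an optional entropic penalty. The only consistent ones are those whose minimizer samples the exact posterior.

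## 1 Introduction

In a linear inverse problem, an image $X\in\mathbb R^n$ with distribution $\pi_x$ is observed through
$$Y=AX+\sigma Z\in\mathbb R^M,$$
where $Z$ is standard Gaussian and independent of $X$. Often one has samples of $\pi_x$ and of the law $\pi_y$ of $Y$, but no matched pairs. Mukherjee, Carioni, Öktem and Schönlieb [1] proposed to train a reconstruction network against a learned regularizer in this situation. With an optimal regularizer, their loss for a reconstruction $U$ is
$$J_\lambda(U)=\mathbb E|AU-Y|^2+\lambda\,\mathbb W_1(\operatorname{law}U,\pi_x).\tag{1}$$

They prove that minimizers exist and are stable, and their tomography experiments come close to supervised accuracy. They also point out that (1) only sees distributions. Their explanation for the good performance on individual images is that $U$ fits the data and looks realistic with high probability. This leaves open whether $U$ is close to the image that was actually measured, at least in the features that the data determine. We show that it need not be, and we identify which objectives of this kind avoid the failure.

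### 1.1 Related works

UAR extends adversarial regularization [2]. Similar objectives underlie transport-based CycleGANs and unpaired restoration by optimal transport [4, 5, 6]; see the survey [3]. Wang et al. [5] show that quadratic transport is equivalent to supervised training under a perceptual constraint if the reconstruction is independent of the noise, an assumption they note is unrealistic. Liang [12] expands the scalar transport denoiser in the noise level. García Trillos and Sen [11] transport the posterior mean instead of the data, which requires the likelihood.

Several causes of wrong reconstructions are known. Class proportions may differ between the two training sets [7]. The transport cost may be unrelated to the intended correspondence [8]. The missing detail may lie in or near the kernel of $A$ [9]. In our setting the populations agree, the quadratic fidelity is the negative log-likelihood up to constants, and the altered features are determined by the data. The perception–distortion trade-off is not the cause either, since posterior sampling matches $\pi_x$ with only twice the minimal mean squared error [10].

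The closest positive result is due to Rigollet and Weed [13], who identify entropic transport at the correct temperature with maximum likelihood. The positive half of our Theorem 4 is essentially their observation, and our contribution is the converse. The mechanism resembles the Neyman–Scott problem [14], in which optimizing over many nuisance variables biases a shared parameter. Here the marginal constraint can cancel biases that are gradients, so one has to show that a rotational part remains.

Our proofs use three further ideas from the literature: the reduction of exchangeable transport to transport between mixing measures [15], the blowing-up argument [16], and the integrability condition implied by cyclical monotonicity [17].

### 1.2 Specific contributions

Theorem 1 shows that the minimizers of (1) can permute image classes arbitrarily, for all $\lambda$ at once. The classes can be separated by a fixed fraction of the norm of the whole noise vector, which is the largest possible order. Theorem 2 deduces that the ratio to the supervised error can be exponential in the dimension for non-injective operators, and polynomial for mildly ill-posed injective ones.

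Theorem 3 shows inconsistency for every latent density in a simple image model. Theorem 4 shows that changing the pixelwise fidelity or adding entropy does not help, unless the result is exact posterior sampling.

## 2 The unpaired reconstruction framework

This section recalls some facts on optimal transport and describes the minimizers of (1). Throughout, $\pi_x$ is compactly supported.

### 2.1 Background on optimal transport

Let $c(y,x)\ge0$ be a continuous cost, bounded by a sum of integrable functions of $y$ and of $x$. We use the following facts [18, Theorems 4.1 and 5.10].

Optimal couplings exist, and their supports are cyclically monotone: $\sum_l c(y_l,x_l)\le\sum_l c(y_l,x_{l+1})$ for every finite cyclic list of points of the support. Moreover, there are potentials $f$ and $g(x)=\inf_y\{c(y,x)-f(y)\}$, finite almost surely, such that
$$f(y)+g(x)\le c(y,x),\quad\text{with equality almost surely under every optimal coupling.}\tag{2}$$
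We write $\mathbb W_p$ for the Euclidean Wasserstein-$p$ distance.

### 2.2 UAR as a transport problem

A *reconstruction* $U$ is any measurable, possibly randomized, function of $Y$. We allow $\lambda=\infty$ in (1), which imposes $\operatorname{law}U=\pi_x$.

An *anchor* of $U$ is an image $X'\sim\pi_x$ with $\mathbb E|U-X'|=\mathbb W_1(\operatorname{law}U,\pi_x)$, drawn given $U$ with fresh randomness. It is the clean image with which the Wasserstein term pairs $U$. For $\lambda=\infty$ it equals $U$. Our results hold for every choice of anchor.

Let $s_1\ge s_2\ge\cdots$ be the singular values of $A$, padded with zeros, with left and right singular vectors $u_l$ and $v_l$. For $\theta\ge0$, put
$$w_l(\theta)=\frac1{1+\theta s_l^2},\qquad |r|_\theta^2=\sum_{l=1}^M w_l(\theta)\langle r,u_l\rangle^2,\qquad c_\lambda(r)=\min_h\big\{|r-Ah|^2+\lambda|h|\big\}.$$
Let $h_\lambda(r)$ be the minimizer and $\theta_\lambda(r)=2|h_\lambda(r)|/\lambda$. For $\lambda=\infty$ both are zero and $c_\infty(r)=|r|^2$. The following proposition collects standard consequences of duality.

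**Proposition 1.**

(a) *For $\lambda<\infty$, $c_\lambda(r)=\min_{\theta\ge0}\{\lambda^2\theta/4+|r|_\theta^2\}$, and the minimum is attained at $\theta_\lambda(r)$.*

(b) *Every reconstruction satisfies $J_\lambda(U)\ge\mathbb Ec_\lambda(Y-AX')$, and $\min J_\lambda$ is the optimal transport cost between $\pi_y$ and $\pi_x$ for $c_\lambda(y-Ax)$. If $U$ is a minimizer, then $(Y,X')$ is an optimal coupling and*
$$U=X'+\theta A^\top(\mathrm{Id}+\theta AA^\top)^{-1}(Y-AX'),\qquad\theta=\theta_\lambda(Y-AX').\tag{3}$$

(c) *If $U$ is a minimizer and $\lambda<\infty$, there is a 1-Lipschitz $\mathcal R$ with $\mathbb E\mathcal R(U)-\mathbb E\mathcal R(X)=\mathbb W_1(\operatorname{law}U,\pi_x)$ such that $U$ almost surely minimizes $x\mapsto|Ax-Y|^2+\lambda\mathcal R(x)$.*

(d) *Every minimizer satisfies $\mathbb E|A(U-X)|^2\le4\sigma^2\operatorname{rank}A$.*

Thus UAR returns its anchor plus a Tikhonov correction, and it copies the component in $\ker A$ from the anchor. For $A=\mathrm{Id}$ we have $U=(X'+\theta Y)/(1+\theta)$, so the weight of the anchor equals the fraction of the noise that is removed. By (c), the wrong reconstructions found below are also global variational solutions for an optimal regularizer. Since $\pi_y$ has no atoms, restricting to deterministic reconstructions does not change the infimum of (1) [19].

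### 2.3 Other fidelities and entropic penalties

For denoising we also consider
$$\min_{X'\sim\pi_x}\ \mathbb E\sum_l\rho(Y_l-X'_l)+\varepsilon\,\mathrm I(Y;X'),\qquad\varepsilon\ge0,\tag{4}$$
where $X'$ ranges over reconstructions and $\mathrm I$ is mutual information. This family includes transport with $\ell^p$ or robust fidelities, and static Schrödinger bridges.

## 3 Theoretical results

We state the results here and prove them in Appendix A.

### 3.1 Permutation of classes for every $\lambda$

Consider an index $m$ and template images $x_1,\dots,x_k$ satisfying:

- **A1.** $s_m>0$ and $s_{\lceil m/2\rceil}\le Ks_m$.
- **A2.** $x_i-x_j\in\operatorname{span}(v_1,\dots,v_m)+\ker A$ and $|A(x_i-x_j)|\le D\sigma\sqrt m$ for all $i,j$.

Assumption A1 holds with $m=M$ for denoising, inpainting and subsampled orthogonal transforms. It also holds when the singular values decay polynomially. If $m=\operatorname{rank}A$, the subspace condition in A2 is void.

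We add a weak texture to the templates. Given $S\subset\{1,\dots,m\}$ and laws $p_1,\dots,p_k$ on $\mathbb R$, let
$$X=x_I+\sigma\sum_{l\in S}\xi_l\,v_l/s_l,\tag{5}$$
where $I$ is uniform on $\{1,\dots,k\}$ and, given $I=i$, the $\xi_l$ are independent with law $p_i$. The class and texture $(I',\xi')$ of an anchor are drawn from the conditional law of $(I,\xi)$ given $X=X'$.

**Theorem 1.** *Fix $k\ge2$, a permutation $\tau$ of $\{1,\dots,k\}$, $K\ge1$ and $\kappa\in(0,1/2]$. There are constants $c,C,m_0>0$ and centered laws $p_1,\dots,p_k$ on $[-\kappa,\kappa]$ with the following property. If A1 holds with $m\ge m_0$, there is a set $S$ such that, for all $\sigma>0$, all templates satisfying A2 with $D\le c$, and all $\lambda\in(0,\infty]$:*

(a) *Every minimizer of (1) satisfies $\mathbb P\{I'=\tau(I)\}\ge1-e^{-cm}$.*

(b) *If $AA^\top=\mathrm{Id}$ and $m=M$, every reconstruction with $J_\lambda(U)\le(1+\gamma)\min J_\lambda$ satisfies*
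$$\mathbb P\{I'\ne\tau(I)\}\le C(\gamma+D)+o(1),$$
*where $o(1)$ tends to zero as $m\to\infty$, uniformly in $A,\sigma,\lambda,U$ and the templates.*

For comparison, let $\hat I$ minimize $|Y-Ax_i|$ and put $L=\min_{i\ne j}|A(x_i-x_j)|/\sigma$. Every unit projection of $\xi+Z$ is sub-Gaussian with variance proxy at most 2, so
$$\mathbb P\{\hat I\ne I\}\le(k-1)e^{-L^2/16}.\tag{6}$$

Take two templates that differ by a lesion with $L=c\sqrt m$. A linear test detects the lesion with exponentially small error. Yet UAR with $\lambda=\infty$ removes it from almost all images that have it and inserts it into almost all the others. When $m=\operatorname{rank}A$, Proposition 1(d) shows that the order $\sqrt m$ cannot be increased.

The reason is that matching a noisy texture of class $i$ to a clean texture of class $j$ has a cost per coordinate, and this cost need not be smallest at $j=i$. The saving grows like $m$ and pays for the change of template. Part (b) shows that any network that nearly minimizes the loss inherits the permutation.

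### 3.2 UAR vis-à-vis supervised reconstruction

Let $\mathrm{mmse}=\mathbb E|X-\mathbb E[X|Y]|^2$ be the error of ideal supervised training.

**Theorem 2.** *In each of the following cases there is a compactly supported $\pi_x$ such that the bound holds for all $\lambda\in(0,\infty]$ and all minimizers $U$ of (1).*

(a) *If $\ker A\ne\{0\}$ and A1 holds with $m\ge m_0(K)$, then*
$$\mathbb E|U-X|^2\ge e^{c(K)m}\,\mathrm{mmse}.$$

(b) *If $K^{-1}l^{-\alpha}\le s_l\le Kl^{-\alpha}$ for $1\le l\le n$, with $\alpha>0$ and $n\ge n_0(K,\alpha)$, then*
$$\mathbb E|U-X|^2\ge c(K,\alpha)\,\frac{n^{2\alpha/(1+2\alpha)}}{\log n}\,\mathrm{mmse}.$$

No tuning of $\lambda$ closes these gaps. For the decay $\alpha=1/4$ of the planar Radon transform, the factor in (b) has order $n^{1/3}/\log n$.

### 3.3 Inconsistency without designed textures

The textures above were built to cause a failure. We now take $A=\mathrm{Id}$ and an ordinary mixture model. Fix $q\ge3$. Let $\Omega$ be the set of pairs $T=(t,a)$ of proportions $t_i>0$ with $\sum_it_i=1$ and grey levels $a_1<\dots<a_q$.

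- **A3.** The latent parameter $T$ has an absolutely continuous law $Q$ with compact support in $\Omega$. Given $T$, the image has $m$ independent pixels with law $\sum_it_i\delta_{a_i}$. It also has $B\ge0$ flat regions of $m$ pixels each, with intensities $b_1(T),\dots,b_B(T)$, where $b_j\in C^2(\Omega)$.

We keep $Q$, $\sigma$ and the $b_j$ fixed and let $m\to\infty$. The histogram of the noisy texture pixels then determines $T$.

Let $T'$ be drawn from the conditional law of $T$ given $X=X'$. We call a sequence of reconstructions *consistent* if $T'-T\to0$ in probability, and *totally inconsistent* if
$$\lim_{\delta\downarrow0}\ \limsup_{m\to\infty}\ \mathbb P\{|T'-T|\le\delta\}=0.$$

**Theorem 3.** *Assume A3 and let $\lambda_m\in(0,\infty]$ be arbitrary. Every sequence of reconstructions with $J_{\lambda_m}(U)\le(1+o(1))\min J_{\lambda_m}$ is totally inconsistent. This also holds if the grey levels are fixed and only $t$ has a density.*

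The flat regions may encode $T$ with arbitrarily high contrast. Averaging $Y$ over region $j$ gives $b_j(T)$ up to an error of order $m^{-1/2}$. By (3), averaging a minimizer $U$ adds the error $(b_j(T')-b_j(T))/(1+\theta)$. If $(b_1,\dots,b_B)$ is injective, UAR can avoid this bias only by ceasing to remove noise.

### 3.4 Effect of the fidelity and of the entropic penalty

- **A4.** The function $\rho\ge0$ is $C^1$ and strictly convex, and $\rho'$ has polynomial growth. If $\varepsilon>0$, then $\rho$ is also real-analytic with bounded second derivative.

This covers the quadratic, Charbonnier and log-cosh fidelities for all $\varepsilon$, and $|r|^p$ with $p>1$ for $\varepsilon=0$.

**Theorem 4.** *Assume A3 and A4. If $\varepsilon>0$ and $\rho''\equiv\varepsilon/\sigma^2$, the minimizer of (4) samples the posterior and is consistent. In every other case, every sequence of reconstructions that minimizes (4) up to a factor $1+o(1)$ is totally inconsistent.*

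In particular, a Schrödinger bridge is totally inconsistent at every fixed temperature but one. The consistent objective still needs no pairs, because $\sigma^2=(\mathbb E|Y|^2-\mathbb E|AX|^2)/M$. The failure therefore comes from the objective and not from a lack of information in unpaired data.

## 4 Conclusions and limitations

Data-fidelity and distribution matching do not together ensure that a reconstruction keeps the features determined by the measurement. In high dimension, small savings on many texture coordinates can outweigh a plainly visible feature. In the model and class of Theorem 4, the only remedy is the exact likelihood with the matching entropic weight.

Our results concern population losses, white Gaussian noise and reconstructions that are at least nearly optimal. A restricted architecture or early stopping may keep a network away from these minimizers, so there is no conflict with the experiments in [1]. The results do imply that a general accuracy guarantee for such networks cannot follow from minimization of the loss alone. Theorems 3 and 4 do not quantify the bias, and we have not measured it on real images. Fidelities that couple pixels, such as perceptual losses, lie outside Theorem 4.

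## References

[1] S. Mukherjee, M. Carioni, O. Öktem, C.-B. Schönlieb. End-to-end reconstruction meets data-driven regularization for inverse problems. *NeurIPS*, 2021.

[2] S. Lunz, O. Öktem, C.-B. Schönlieb. Adversarial regularizers in inverse problems. *NeurIPS*, 2018.

[3] M. Carioni, S. Mukherjee, H. Y. Tan, J. Tang. Unsupervised approaches based on optimal transport and convex analysis for inverse problems in imaging. arXiv:2311.08972.

[4] B. Sim, G. Oh, J. Kim, C. Jung, J. C. Ye. Optimal transport driven CycleGAN for unsupervised learning in inverse problems. *SIAM J. Imaging Sci.*, 2020.

[5] W. Wang, F. Wen, Z. Yan, P. Liu. Optimal transport for unsupervised denoising learning. arXiv:2108.02574.

[6] D. Lee, T. Lee, J. Choi. UOTIP: Unbalanced optimal transport map for unpaired inverse problems. arXiv:2605.21094.

[7] J. P. Cohen, M. Luck, S. Honari. Distribution matching losses can hallucinate features in medical image translation. *MICCAI*, 2018.

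[8] E. de Bézenac, I. Ayed, P. Gallinari. Optimal unsupervised domain translation. arXiv:1906.01292.

[9] N. M. Gottschling, V. Antun, A. C. Hansen, B. Adcock. The troublesome kernel: On hallucinations, no free lunches, and the accuracy-stability tradeoff in inverse problems. *SIAM Review*, 2025.

[10] Y. Blau, T. Michaeli. The perception-distortion tradeoff. *CVPR*, 2018.

[11] N. García Trillos, B. Sen. A new perspective on denoising based on optimal transport. arXiv:2312.08135.

[12] T. Liang. Distributional shrinkage II: Higher-order scores encode Brenier map. arXiv:2512.09295.

[13] P. Rigollet, J. Weed. Entropic optimal transport is maximum-likelihood deconvolution. arXiv:1809.05572.

[14] J. Neyman, E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.

[15] A. V. Kolesnikov, D. A. Zaev. Exchangeable optimal transportation and log-concavity. *Theory Stoch. Process.*, 2015.

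[16] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 1986.

[17] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *J. Math. Econom.*, 1987.

[18] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[19] A. Pratelli. On the equality between Monge's infimum and Kantorovich's minimum in optimal mass transportation. *Ann. Inst. H. Poincaré Probab. Statist.*, 2007.

## A Proofs of the theoretical results

We write $\mathcal N$, $\Phi$ and $\varphi$ for the standard normal law, distribution function and density. From Section A.2 on, we rescale so that $\sigma=1$. Two standard tools are used repeatedly.

**Gaussian concentration.** If $F$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector, each tail of $F-\mathbb EF$ at level $x$ has probability at most $e^{-x^2/(2\Lambda^2)}$. In particular, let $\zeta$ be a $\Lambda$-Lipschitz image of such a vector, and let the closure of a set $E$ have probability at least $e^{-u}$. The lower tail bound gives
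$$\mathbb E\operatorname{dist}(\zeta,E)\le\Lambda\sqrt{2u}.\tag{7}$$

**Analytic functions.** A real-analytic function on a connected open set either vanishes identically or is nonzero almost everywhere.

### A.1 UAR as a transport problem: Proof of Proposition 1

The minimizer $h_\lambda(r)$ is orthogonal to $\ker A$, and it is unique by strict convexity on that subspace. Insert $\lambda|h|=\inf_{\theta>0}\{|h|^2/\theta+\lambda^2\theta/4\}$ into $c_\lambda$ and minimize in $h$ first. This gives (a), together with $h_\lambda(r)=\theta A^\top(\mathrm{Id}+\theta AA^\top)^{-1}r$ at $\theta=\theta_\lambda(r)$.

Next,
$$J_\lambda(U)=\mathbb E\big[|AU-Y|^2+\lambda|U-X'|\big]\ge\mathbb Ec_\lambda(Y-AX').$$
Conversely, any coupling $(Y,X')$ gives the reconstruction $X'+h_\lambda(Y-AX')$, whose loss is at most $\mathbb Ec_\lambda(Y-AX')$. These two inequalities and their equality case prove (b).

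For (c), take $f,g$ from (2). The cost is $\lambda$-Lipschitz in $x$, hence so is $g$. Almost surely, for every $x$,
$$|Ax-Y|^2-g(x)\ge f(Y)=|AU-Y|^2+\lambda|U-X'|-g(X')\ge|AU-Y|^2-g(U).$$
So $U$ is a minimizer for $\mathcal R=-g/\lambda$. Taking $x=U$ shows that $\mathcal R(U)-\mathcal R(X')=|U-X'|$.

For (d), the true pair is a coupling, so $\mathbb E|AU-Y|^2\le\mathbb E|AX-Y|^2$. Let $\Pi$ project onto the range of $A$. Removing the common orthogonal part gives $\mathbb E|AU-\Pi Y|^2\le\mathbb E|AX-\Pi Y|^2=\sigma^2\operatorname{rank}A$. The triangle inequality concludes the proof. ∎

### A.2 Permutation of classes: Proof of Theorem 1

#### A.2.1 Construction of the textures

**Lemma 1.** *There are centered laws $p_1,\dots,p_k$ on $[-\kappa,\kappa]$, each a Lipschitz image of $\mathcal N$, and $\Delta>0$, such that $e_{ij}:=\mathbb W_2^2(p_i*\mathcal N,p_j)$ satisfies*
$$e_{ij}\ge e_{i\tau(i)}+\Delta\qquad\text{for all }j\ne\tau(i).$$

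*Proof.* For $h=h(Z)$ with $Z\sim\mathcal N$, consider
$$\mathcal M(h)=\big(\mathbb Eh,\ \mathbb Eh^2,\ \mathbb Eh^3,\ \mathbb E[Zh],\ \mathbb E[(Z^2-1)h]\big).$$
For $h_0=\tanh$, this has the form $(0,v,0,\mu,0)$. The functions $1,h_0,h_0^2,z,z^2-1$ are linearly independent. Hence the derivative of $\mathcal M$ at $h_0$ is invertible on some five-dimensional subspace of $C_c^\infty(\mathbb R)$.

Fix $\delta>0$ small. By the inverse function theorem, for all small $s>0$ there are $\psi_1,\dots,\psi_k$ in a fixed small ball of this subspace such that $h_j=h_0+\psi_j$ is increasing, Lipschitz, bounded by 2, and
$$\mathcal M(h_j)=\big(0,\ v,\ \delta\tau(j),\ \mu-s^3\delta^2j^2/12,\ \delta j\big).$$
Let $p_j$ be the law of $sh_j(Z)$. By Taylor's formula, the distribution function of $p_i*\mathcal N$ is
$$F_i(y)=\Phi(y)-\varphi(y)\Big[\frac{s^2v}2y+\frac{s^3\delta\tau(i)}6(y^2-1)\Big]+O(s^4).$$
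Therefore $Q_i=F_i^{-1}\circ\Phi$ satisfies, uniformly on compact sets,
$$Q_i(z)=\Big(1+\frac{s^2v}2\Big)z+\frac{s^3\delta\tau(i)}6(z^2-1)+O(s^4).$$
Monotone couplings are optimal on the line, so
$$e_{ij}=\mathbb E(Q_i-sh_j)^2=\mathbb EQ_i^2+s^2v-2s\,\mathbb E[Q_ih_0]-2s\,\mathbb E[Q_i\psi_j].$$
Only the last term depends on $j$. Since the $\psi_j$ have a common compact support, it equals $\frac16s^4\delta^2(j^2-2\tau(i)j)+O(s^5)$. Thus
$$e_{ij}-e_{i\tau(i)}=\tfrac16s^4\delta^2(j-\tau(i))^2+O(s^5).$$
It remains to fix a sufficiently small $s\le\kappa/2$. ∎

Since $\kappa\le1/2$, comparing standard deviations and using the independent coupling gives $1/4\le e_{ij}\le3/2$.

#### A.2.2 An exchange argument

Put $\eta=\Delta/50$ and write measurements in the basis $(u_l)$. Let $S$ consist of $d$ indices with $s_*^2\le s_l^2\le(1+\eta)s_*^2$, where $s_*>0$. With $w_*(\theta)=1/(1+\theta s_*^2)$, we have $(1-\eta)w_*\le w_l\le w_*$ on $S$.

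Let $\zeta=(\xi_l+Z_l)_{l\in S}$, let $Z^\circ$ be the part of $Z$ outside $S$, and put $r_{ij}=A(x_i-x_j)$. Call $\theta$ *admissible* for a realization of $Z$ if
$$|r_{ij}|_\theta^2+2|\langle r_{ij},Z^\circ\rangle_\theta|\le\eta^2w_*(\theta)\,d\qquad\text{for all }i,j.\tag{8}$$

**Lemma 2.** *There are $c_1,d_0>0$, depending only on the textures, such that for $d\ge d_0$, any templates, any $\lambda$ and any minimizer of (1),*
$$\mathbb P\{I'\ne\tau(I)\}\le k\,\mathbb P\{\theta_\lambda(Y-AX')\text{ is not admissible}\}+e^{-c_1d}.$$

*Proof.* Call a realization *good* if all of the following hold:

- equality holds in (2) at $(Y,X')$;
- $\theta=\theta_\lambda(Y-AX')$ is admissible;
- the empirical laws of the coordinates of $\zeta$ and $\xi'$ are within $\mathbb W_2$-distance $\eta$ of $p_I*\mathcal N$ and $p_{I'}$, respectively.

The two distances have means tending to zero, and they are $d^{-1/2}$-Lipschitz in $\zeta$ and $\xi'$. By concentration, the last condition fails with probability exponentially small in $d$.

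*Step 1: a cheaper partner has a smaller potential.* Fix a good realization with $I=i$. If $\tilde x$ is an image of class $j$ with texture $\tilde\xi\in[-\kappa,\kappa]^S$, then
$$Y-A\tilde x=r_{ij}+(\zeta-\tilde\xi)+Z^\circ,\qquad|\zeta-\tilde\xi|\le3\sqrt d.$$
The last two summands have disjoint supports. Expanding the square and using (8),
$$\left|\frac{|Y-A\tilde x|_\theta^2-|Z^\circ|_\theta^2}{w_*d}-\frac{|\zeta-\tilde\xi|^2}d\right|\le9\eta+6\eta+\eta^2\le16\eta.\tag{9}$$
The triangle inequality for $\mathbb W_2$ gives $|\zeta-\xi'|^2/d\ge(\sqrt{e_{iI'}}-2\eta)^2\ge e_{iI'}-5\eta$.

Suppose that $I'\ne\tau(i)$, and that $\tilde x$ has class $\tau(i)$ and satisfies
$$|\zeta-\tilde\xi|\le\big(\sqrt{e_{i\tau(i)}}+\eta\big)\sqrt d.\tag{10}$$
Then $|\zeta-\tilde\xi|^2/d\le e_{i\tau(i)}+3\eta$. Since $\Delta>40\eta$, applying (9) to $\tilde x$ and $X'$ gives $|Y-A\tilde x|_\theta<|Y-AX'|_\theta$. By Proposition 1(a), or directly if $\lambda=\infty$, we get $c_\lambda(Y-A\tilde x)<c_\lambda(Y-AX')$. Now (2) yields
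$$g(\tilde x)<g(X').\tag{11}$$

*Step 2: cheap partners exist.* Let $\Lambda$ be such that all $p_j$ and $p_j*\mathcal N$ are $\Lambda$-Lipschitz images of standard Gaussian vectors. Choose $c_2>0$ with $2\Lambda\sqrt{2c_2}<\eta$.

Suppose that the closures of $E$ and $E'$ have measure at least $e^{-c_2d}$ under $(p_i*\mathcal N)^{\otimes d}$ and $p_{\tau(i)}^{\otimes d}$, respectively. Couple these two measures optimally in each coordinate. By (7),
$$\operatorname{dist}(E,E')\le\sqrt{e_{i\tau(i)}d}+2\Lambda\sqrt{2c_2d}.$$
Hence some $\zeta\in E$ and $\tilde\xi\in E'$ satisfy (10).

*Step 3: excluding cycles.* For $a\ne b$, give the directed edge $a\to b$ the mass $\mathbb P\{\tau(I)=a,\ I'=b\}$. Call the edge *heavy* if the good part of this event has probability at least $2e^{-c_2d}$. In that case, let $\mu_{ab}$ be a median of $g(X')$ on this good part.

Suppose that $a'\to a$ and $a\to b$ are heavy. Let $E$ be the set of values of $\zeta$ on good realizations of $a\to b$ with $g(X')\le\mu_{ab}$. Let $E'$ be the set of values of $\xi'$ on good realizations of $a'\to a$ with $g(X')\ge\mu_{a'a}$. Step 2, with $i=\tau^{-1}(a)$, and (11) give $\mu_{a'a}<\mu_{ab}$. So no directed cycle consists only of heavy edges.

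Both $\tau(I)$ and $I'$ are uniform. The edge masses therefore form a circulation, which is a nonnegative combination of simple directed cycles. Each such cycle has at most $k$ edges and contains an edge that is not heavy. Consequently,
$$\mathbb P\{I'\ne\tau(I)\}\le k\big(\mathbb P\{\text{not good}\}+2k^2e^{-c_2d}\big).\qquad∎$$

#### A.2.3 Proof of Theorem 1

**(a)** Cover $[s_m^2,K^2s_m^2]$ by finitely many intervals of ratio $1+\eta$. Let $S$ be the set of $l\le m$ with $s_l^2$ in the fullest interval. By A1, $d\ge c_3m$ with $c_3=c_3(\eta,K)>0$. Also $s_*\le Ks_m$, so $w_l\le K^2w_*$ for all $l\le m$ and all $\theta$.

By A2, $r_{ij}$ is supported on the first $m$ coordinates. With probability at least $1-e^{-m/2}$, these coordinates of $Z$ have norm at most $2\sqrt m$. The left side of (8) is then at most $K^2w_*(D^2+4D)m$. If $D$ is small enough, every $\theta$ is admissible, and Lemma 2 gives the claim.

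**(b)** Here $S=\{1,\dots,m\}$ and $c_\lambda(r)=\mathsf h(|r|)$, where
$$\mathsf h(x)=x^2\quad(x\le\lambda/2),\qquad\mathsf h(x)=\lambda x-\lambda^2/4\quad(x>\lambda/2).\tag{12}$$
Put $H(x)=\mathsf h(\sqrt m\,x)/\mathsf h(\sqrt m)$. From $H(1)=1$ and $H\le xH'\le2H$ we get $\min(1,x)\le H'(x)\le2\max(1,x)$. We may assume $D\le1$.

Comparing empirical laws as above gives $|Y-AX'|/\sqrt m\ge\sqrt{e_{II'}}-D-o_{L^1}(1)$ for every reconstruction. Hence
$$J_\lambda(U)/\mathsf h(\sqrt m)\ge\mathbb EH(\sqrt{e_{II'}})-6D-o(1).$$
Now couple class $i$ with class $\tau(i)$, optimally in each coordinate. Since $x\mapsto H(\sqrt x)$ is concave,
$$\min J_\lambda/\mathsf h(\sqrt m)\le\mathbb EH\big(\sqrt{e_{I\tau(I)}}+D\big)\le\min\big\{9,\ \mathbb EH(\sqrt{e_{I\tau(I)}})+6D\big\}.$$
Finally, $H(\sqrt{e_{ij}})-H(\sqrt{e_{i\tau(i)}})\ge\Delta/5$ for $j\ne\tau(i)$. Therefore $(\Delta/5)\,\mathbb P\{I'\ne\tau(I)\}\le9\gamma+12D+o(1)$. ∎

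### A.3 UAR vis-à-vis supervised reconstruction: Proof of Theorem 2

Use (5) with $k=2$, $\kappa=1/2$ and $\tau$ the transposition. The estimator $x_{\hat I}$ and (6) give
$$\mathrm{mmse}\le2\sum_{l\le m}s_l^{-2}+2|x_1-x_2|^2e^{-L^2/16}.\tag{13}$$

**(a)** Let $v\in\ker A$ be a unit vector and take $x_{1,2}=\pm\big(c\sqrt m\,v_1/(2s_1)+Rv\big)$. By (3), $\langle U,v\rangle=\langle X',v\rangle$. Theorem 1 gives $\mathbb E|U-X|^2\ge4R^2(1-e^{-cm})$. For large $R$, (13) is at most $9R^2e^{-c^2m/16}$. This proves the claim.

**(b)** Implied constants depend on $K$ and $\alpha$. Put
$$N=\lfloor n^{2\alpha/(1+2\alpha)}\rfloor,\qquad m=\lceil(C_0N^{2\alpha}\log n)^{1/(1+2\alpha)}\rceil,\qquad L^2=16(2\alpha+1)\log n,$$
and $x_{1,2}=\pm Lv_n/(2s_n)$. Then $m=o(N)$ and $N=o(n)$. Assumption A1 holds with constant $2^\alpha K^2$, and we choose $S$ as in Section A.2.3. By (13), $\mathrm{mmse}\lesssim C_0N^{2\alpha}\log n$.

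Write $\theta=\theta_\lambda(Y-AX')$. If $|Z_n|\le L$ and $\theta\le N^{2\alpha}$, the left side of (8) divided by $w_*$ is at most
$$3L^2(1+N^{2\alpha}s_*^2)\lesssim\log n+m/C_0.$$
Fix $C_0$ so large that this is at most $\eta^2d$ for large $n$. Lemma 2 gives $\mathbb P\{I'=I\}\le2\,\mathbb P\{\theta>N^{2\alpha}\}+o(1)$. So one of the following two cases occurs with probability at least $1/3-o(1)$.

*Case $\theta>N^{2\alpha}$.* For $N/2<l\le N$, both $X$ and $X'$ are orthogonal to $v_l$, and $\theta s_l^2\ge K^{-2}$. By (3),
$$|U-X|^2\ge\sum_{N/2<l\le N}\Big(\frac{\theta s_l^2}{1+\theta s_l^2}\Big)^2\frac{Z_l^2}{s_l^2}\gtrsim N^{1+2\alpha}$$
outside an event of probability $o(1)$.

*Case $\theta\le N^{2\alpha}$ and $I'\ne I$.* For large $n$ we have $\theta s_n^2\le1/4$. If $|Z_n|\le L$, then (3) gives
$$s_n|\langle U-X,v_n\rangle|\ge L-\tfrac14(L+|Z_n|)\ge L/2.$$
Hence $|U-X|^2\gtrsim n^{2\alpha}\ge N^{1+2\alpha}$.

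Thus $\mathbb E|U-X|^2\gtrsim N^{1+2\alpha}\gtrsim(N/\log n)\,\mathrm{mmse}$. ∎

### A.4 Reduction to transport between latent parameters

Let $\nu_T=\sum_it_i\,\mathcal N(a_i,1)$. For $T'=(t',a')$, define the cost of one texture pixel and the total latent cost by
$$\mathcal C(T,T')=\min_{Y_1\sim\nu_T,\ V\sim t'}\big\{\mathbb E\rho(Y_1-a'_V)+\varepsilon\,\mathrm I(Y_1;V)\big\},$$
$$\mathcal K(T,T')=\mathcal C(T,T')+\sum_{j=1}^B\bar\rho\big(b_j(T)-b_j(T')\big),\qquad\bar\rho=\rho*\varphi.$$
For UAR we take $\rho(r)=r^2$ and $\varepsilon=0$.

With $\mathrm H$ denoting Shannon entropy, the dual formula is
$$\mathcal C(T,T')=\varepsilon\mathrm H(t')+\max_{w\in\mathbb R^q}\Big\{\langle w,t'\rangle+\int f_{w,a'}\,d\nu_T\Big\},\qquad f_{w,a'}(y)=-\varepsilon\log\sum_ie^{(w_i-\rho(y-a'_i))/\varepsilon}.\tag{14}$$
For $\varepsilon=0$, read $f_{w,a'}(y)=\min_i\{\rho(y-a_i')-w_i\}$. We record the form of the optimizers.

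- If $\varepsilon=0$, the optimal coupling is monotone, with thresholds $y_1<\dots<y_{q-1}$. A maximizer is given by $w_{l+1}-w_l=\rho(y_l-a'_{l+1})-\rho(y_l-a'_l)$.
- If $\varepsilon>0$, the optimal coupling is $\mathbb P\{V=i\mid y\}=r_i(y)\propto e^{(w_i-\rho(y-a'_i))/\varepsilon}$, where $w$ solves $\int r_i\,d\nu_T=t'_i$. Modulo constants, the dual objective tends to $-\infty$ at infinity and has negative definite Hessian. So $w$ exists and is unique modulo constants. It is real-analytic in $(t,t')$ by the implicit function theorem, because $r_i$ is bounded and holomorphic in $w$ for $\max_j|\operatorname{Im}w_j|<\pi\varepsilon/4$.

In both cases, with the normalization $w_1=0$, the maximizer $w(T,T')$ and the cost $\mathcal K$ are continuous.

For UAR, put $\ell=\lambda/\sqrt m$. By (12), $c_\lambda(r)=m\min(1,\ell)\,\Xi_\ell(|r|^2/m)$, where
$$\min(1,\ell)\,\Xi_\ell(x)=\begin{cases}x,&x\le\ell^2/4,\\ \ell\sqrt x-\ell^2/4,&x>\ell^2/4.\end{cases}$$
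Set $\Xi_0(x)=\sqrt x$ and $\Xi_\infty(x)=x$. These functions are concave and increasing. They depend continuously on $\ell\in[0,\infty]$, locally uniformly in $x$.

**Lemma 3.** *Consider reconstructions that minimize (4), or (1), up to a factor $1+o(1)$. Every weak limit point of the laws of $(T,T')$ is an optimal coupling of $Q$ with itself. The cost is $\mathcal K$ for (4), and $\Xi_\ell\circ\mathcal K$ with some $\ell\in[0,\infty]$ for (1).*

*Proof.* We first consider (4).

*Lower bound.* Let $V'=(V'_l)_{l\le m}$ be the grey-level labels of the texture of $X'$. Since $T\to Y\to X'\to(T',V')$ is a Markov chain,
$$\mathrm I(Y;X')\ge\mathrm I\big((T,Y);V'\mid T'\big)=m\,\mathbb E\mathrm H(t')-\mathrm H(V'\mid T,T',Y).$$
Put $w=w(T,T')$. The Gibbs variational inequality, applied conditionally on $(T,T',Y)$, gives
$$\mathbb E\sum_{l\le m}\rho(Y_l-a'_{V'_l})-\varepsilon\mathrm H(V'\mid T,T',Y)\ge\mathbb E\sum_{l\le m}\big[w_{V'_l}+f_{w,a'}(Y_l)\big].$$

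Three averages now converge in $L^1$:

- The label frequencies of $V'$ approach $t'$.
- The average $m^{-1}\sum_lf_{w,a'}(Y_l)$ approaches $\int f_{w,a'}\,d\nu_T$, uniformly for $(w,a')$ in compact sets.
- The average of $\rho(x+Z_l)$ over a flat region approaches $\bar\rho(x)$, uniformly for $x$ in compact sets.

The last two statements follow from the uniform law of large numbers for continuous families with an integrable envelope, applied conditionally on $T$. By (14), the objective divided by $m$ is at least $\mathbb E\mathcal K(T,T')-o(1)$.

*Upper bound.* Let $\Gamma$ be a coupling of $Q$ with itself that has bounded density with respect to $Q\otimes Q$. Draw the two latent parameters from $\Gamma$. Given these, draw the pairs of texture pixels independently from the optimal one-pixel coupling, and use independent noise in the flat regions.

This couples $\pi_y$ with $\pi_x$. By data processing and the chain rule, its objective is at most $m\int\mathcal K\,d\Gamma+\varepsilon\,\mathrm{KL}(\Gamma\,\|\,Q\otimes Q)$. Such $\Gamma$ are weakly dense among all couplings: partition the latent space finely, and on each product of two cells replace the coupling by the multiple of $Q\otimes Q$ with the same mass. This proves the claim for (4).

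*The UAR loss.* Pass to a subsequence with $\lambda_m/\sqrt m\to\ell$. For $\varepsilon=0$, the lower bound holds before taking expectations:
$$|Y-X'|^2/m\ge\mathcal K(T,T')-o_{L^1}(1).$$
Apply $\Xi_{\lambda_m/\sqrt m}$ and Proposition 1(b). For the upper bound, use the same couplings and Jensen's inequality conditionally on the latent parameters. ∎

By compactness and the portmanteau theorem, total inconsistency follows once every optimal coupling in Lemma 3 gives zero mass to the diagonal. We test this on affine slices of $\Omega$, with all derivatives taken within the slice.

**Lemma 4.** *Let $\mathcal L$ be a cost and $P$ a slice. Suppose that, for almost every $T\in P$, the gradient $\nabla_{T'}\mathcal L$ is $C^1$ near $(T,T)$ and the field $T\mapsto\nabla_{T'}\mathcal L(T,T)$ has a non-symmetric Jacobian at $T$. Then, for every closed $\mathcal L$-cyclically monotone set $\Sigma$, the set $E=\{T\in P:(T,T)\in\Sigma\}$ is null in $P$.*

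*Proof.* Otherwise, take a density point $T$ of $E$ at which the hypotheses hold. The mixed Hessian $N=\nabla_T\nabla_{T'}\mathcal L(T,T)$ is not symmetric, because its transpose differs from the Jacobian by a symmetric matrix.

For any cyclic list of vectors $z_l$, there are points $T_l=T+hz_l+o(h)$ in $E$ as $h\downarrow0$. Cyclical monotonicity, with a telescoping sum subtracted, gives
$$0\le\sum_l\big[\mathcal L(T_l,T_{l+1})-\mathcal L(T_l,T_l)-\mathcal L(T,T_{l+1})+\mathcal L(T,T_l)\big]=h^2\sum_lz_l^\top N(z_{l+1}-z_l)+o(h^2).$$
Let $h\downarrow0$ and then refine the polygon. We obtain $\oint z^\top N\,dz\ge0$ on every circle, in both orientations. This forces $N$ to be symmetric, a contradiction. ∎

By Fubini's theorem and A3, it suffices to verify the hypothesis on almost every member of a parallel family of slices. Define
$$\omega(T)=\nabla_{T'}\mathcal C(T,T).$$
For the cost $\mathcal K$, the flat regions add the gradient field $-\bar\rho'(0)\sum_j\nabla b_j$, which does not affect symmetry. So it remains to show that $\omega$ has nonzero curl almost everywhere.

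### A.5 Inconsistency without entropy: Proof of Theorem 3

Let $\varepsilon=0$ and fix the grey levels. In this section we use the coordinates $u_l=t_1+\dots+t_l$ for $1\le l<q$. Put
$$D_l(y)=\Phi(y-a_l)-\Phi(y-a_{l+1})>0,\qquad g_l(y)=\rho(y-a_l)-\rho(y-a_{l+1}).$$
Strict convexity gives $g_l'>0$. The distribution function of $\nu_T$ is $F_t(y)=\Phi(y-a_q)+\sum_lu_lD_l(y)$.

The monotone coupling gives $\partial\mathcal C/\partial u'_l=g_l(F_t^{-1}(u'_l))$, which is $C^1$. Hence $\omega_l=g_l(y_l)$ with $y_l=F_t^{-1}(u_l)$, and
$$\operatorname{curl}\omega:=\partial_1\omega_2-\partial_2\omega_1=\frac{g_1'(y_1)D_2(y_1)}{F_t'(y_1)}-\frac{g_2'(y_2)D_1(y_2)}{F_t'(y_2)}.\tag{15}$$

**Lemma 5.** *For every $\rho$ satisfying A4 and all grey levels, (15) is nonzero for almost every $t$.*

*Proof.* Put $y_0=-\infty$ and $y_q=\infty$. The equations $F_t(y_l)=u_l$ say that $t$ is the stationary law of the positive stochastic matrix $\big(\Phi(y_j-a_i)-\Phi(y_{j-1}-a_i)\big)_{ij}$. Thus $t\mapsto(y_1,\dots,y_{q-1})$ is an analytic bijection onto the increasing tuples, with analytic inverse. We use the thresholds as coordinates.

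Suppose that (15) vanishes on a set of positive measure. On this set, the analytic function
$$\Psi=\log F_t'(y_1)-\log F_t'(y_2)$$
equals a function of $y_1$ minus a function of $y_2$. Near each of its density points, the set contains the four corners of arbitrarily small squares parallel to the $y_1,y_2$ axes. So $\partial_{y_1}\partial_{y_2}\Psi$ vanishes at the density points, and hence everywhere.

Fix $y_3,\dots,y_{q-1}$. Then $\Psi=\alpha(y_1)-\tilde\alpha(y_2)$ on $y_1<y_2<y_3$, for smooth functions $\alpha,\tilde\alpha$. Since $|(\log F_t')'(y)|\le|y|+\max_i|a_i|$, we have $\Psi\to0$ as $y_1\uparrow y_2$. Therefore $\tilde\alpha=\alpha$.

Now fix $y_2$ and let $y_1\to-\infty$. Since $t_1=F_t(y_1)\le\Phi(y_1-a_1)$,
$$F_t'(y_1)/\varphi(y_1-a_2)=t_2+o(1)=F_t(y_2)+o(1).$$
It follows that
$$\frac{e^{\alpha(y_1)}}{\varphi(y_1-a_2)}=e^{\alpha(y_2)}\frac{F_t(y_2)}{F_t'(y_2)}+o(1).$$
The ratio $F_t(y_2)/F_t'(y_2)$ is a weighted mean of the numbers $\Phi(y_2-a_i)/\varphi(y_2-a_i)$. So the left side stays bounded and has a positive lower limit $\kappa_0$, with
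$$\kappa_0\le e^{\alpha(y_2)}\max_i\frac{\Phi(y_2-a_i)}{\varphi(y_2-a_i)}\qquad\text{for every }y_2<y_3.$$
Boundedness implies $e^{\alpha(y)}\to0$ as $y\to-\infty$. Letting $y_2\to-\infty$ then gives $\kappa_0=0$, a contradiction. ∎

*Proof of Theorem 3.* Take $\rho(r)=r^2$. Then $\bar\rho(0)=1$ and $\bar\rho'(0)=0$. The field in Lemma 4 for the cost $\Xi_\ell\circ\mathcal K$ is $\Xi_\ell'(\mathsf k)\,\omega$, where $\mathsf k(t)=\mathcal C(T,T)+B$ is positive and analytic. Away from the level set $\{\mathsf k=\ell^2/4\}$, this field is locally a positive constant multiple of $\omega$ or of $\omega/\sqrt{\mathsf k}$. Lemma 5 handles $\omega$.

For the second field, let $\chi_l$ be the derivative of $\mathcal C$ with respect to $u_l$ in its first argument, evaluated on the diagonal. By (14) and integration by parts,
$$\chi_l=-2\int\big(y-a(y)\big)D_l(y)\,dy,\qquad a(y)=a_i\ \text{ on }(y_{i-1},y_i).$$
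These functions are bounded, and $\partial_l\mathsf k=\omega_l+\chi_l$. Hence
$$2\,\mathsf k^{3/2}\operatorname{curl}\big(\omega/\sqrt{\mathsf k}\big)=2\,\mathsf k\operatorname{curl}\omega-\chi_1\omega_2+\chi_2\omega_1.\tag{16}$$

As $u_1\to0$ and $u_2\to1$, we have $a(y)\to a_2$ pointwise, so $\chi_2\to-(a_3-a_2)^2$. Fix $u_2<\dots<u_{q-1}$ close to 1 and let $u_1\to0$. Then $\chi_2$ stays away from zero, while $y_1\to-\infty$ and $\omega_1\to-\infty$. The quantities $\mathsf k$ and $\omega_2$ stay bounded. So does (15), because
$$\frac{D_2(y_1)}{F_t'(y_1)}\le\frac{\Phi(y_1-a_2)}{t_2\,\varphi(y_1-a_2)}.$$
Thus the analytic function (16) is unbounded, and hence nonzero almost everywhere.

In the same limit $\partial_1\mathsf k\to-\infty$. So $\mathsf k$ is not constant, and its level sets are null. Lemmas 3 and 4 conclude the proof. Only slices with fixed grey levels were used, which gives the last assertion of the theorem. ∎

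### A.6 Effect of the fidelity and of the entropic penalty: Proof of Theorem 4

The case $\varepsilon=0$ follows from Lemmas 3, 4 and 5. From now on, $\varepsilon>0$.

#### A.6.1 The exact likelihood

Suppose that $\rho''\equiv\varepsilon$. The affine part of $\rho$ contributes a constant, since the marginals are fixed. As in [13], the objective equals
$$\varepsilon\,\mathrm{KL}\big(\operatorname{law}(Y,X')\,\|\,\operatorname{law}(Y,X)\big)+\text{const}.$$
Its minimizer therefore samples the posterior, and $(T',Y)$ has the law of $(T,Y)$.

The map $T\mapsto\nu_T$ is continuous and injective on the compact support of $Q$. So a minimum-distance estimator $\hat T(Y)$, based on the empirical law of the noisy texture pixels, satisfies $\hat T-T\to0$ in probability. Equality of the laws gives $\hat T-T'\to0$ as well.

#### A.6.2 Quadratic fidelity at another temperature

Suppose that $\rho''\equiv\beta\varepsilon$ with $\beta\ne1$. Fix the grey levels and translate so that $a_1=0$. Use $t_2,\dots,t_q$ as coordinates, and let $i,j,l$ range over $\{2,\dots,q\}$. For $Z\sim\mathcal N$, put
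$$L_i=e^{a_iZ-a_i^2/2},\qquad\ell_i=e^{\beta a_iZ-\beta^2a_i^2/2},$$
$$R_{ij}=\mathbb E[\ell_iL_j]=e^{\beta a_ia_j},\qquad P_{ij}=\mathbb E[\ell_i\ell_j]=R_{ij}^\beta,\qquad G_{ij}=R_{ij}-P_{ij}.$$

At $T'=T$, the optimal kernel satisfies $r_i(Z)/r_1(Z)=(t_i/t_1)e^{-\alpha_i}\ell_i$ for some analytic functions $\alpha_i(t)$. By (14),
$$\omega_i=w_i-w_1-\varepsilon\log(t_i/t_1)=-\varepsilon\alpha_i+\text{const}.$$
The marginal constraints become
$$e^{\alpha_i}=\mathbb E[\ell_iW],\qquad W=\frac{1+\sum_jt_j(L_j-1)}{1+\sum_jt_j(e^{-\alpha_j}\ell_j-1)}.$$

Near the vertex $t_1=1$ of the simplex, the denominator is at least $1/2$. Replace its reciprocal by a smooth function with bounded derivatives that equals $1/x$ for $x\ge1/2$. All moments of $L_j$ and $\ell_j$ are finite, so the equations then extend smoothly across the vertex. The implicit function theorem shows that $\alpha$ is smooth up to the vertex and vanishes there.

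Up to terms of third order in $(t_2,\dots,t_q)$,
$$W=1+\sum_jt_j(L_j-\ell_j)+\sum_jt_j\alpha_j\ell_j-\sum_{j,l}t_jt_l(L_j-\ell_j)(\ell_l-1).$$
Taking expectations against $\ell_i$, and then logarithms, gives
$$\alpha_i=\sum_jG_{ij}t_j+\sum_{j,l}\Theta_{ijl}t_jt_l+O\big((1-t_1)^3\big),$$
$$\Theta_{ijl}=G_{ij}+G_{jl}P_{ij}-P_{il}(R_{ij}R_{jl}-P_{ij}P_{jl})-\tfrac12G_{ij}G_{il}.$$
The coefficient of $t_2$ in $\partial_{t_3}\alpha_2-\partial_{t_2}\alpha_3$ is therefore
$$\Theta_{223}+\Theta_{232}-2\Theta_{322}=(R_{23}-1)\big[(R_{22}-1)(P_{23}-1)-(R_{23}-1)(P_{22}-1)\big].$$
This is nonzero, because $1<R_{22}<R_{23}$ and $x\mapsto(x^\beta-1)/(x-1)$ is strictly monotone on $(1,\infty)$. By analyticity, $\omega$ has nonzero curl almost everywhere on the slice. Lemmas 3 and 4 apply.

#### A.6.3 Non-quadratic fidelity

Suppose that $\rho''$ is not constant. It then has at most countably many periods. Fix the differences between the grey levels so that $c=a_2-a_1$ is not a period. This excludes only a null family of slices.

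Use $t$ and the common shift $s=a_1$ as coordinates. The cost $\mathcal C$ depends on the two shifts only through their difference. It does so smoothly, as one sees by moving the shift into the Gaussian density in (14). Thus $\omega$ does not depend on $s$, and symmetry of its Jacobian requires $\nabla_t\omega_s=0$. By (14),
$$\omega_s(t)=-\mathbb E\rho'(Y_1-a_V)$$
under the optimal one-pixel coupling at $T'=T$. This function is analytic in $t$. By Lemmas 3 and 4, it suffices to show that it is not constant. Suppose that it is, and take $a_1=0$.

*Step 1: reduction to two levels.* Every $w\in\mathbb R^q$ is the maximizer in (14) for some $T=T'$. Indeed, take $t$ to be the stationary law of the positive stochastic matrix $(\mathbb Er_i(a_j+Z))_{ji}$.

Let $w_3,\dots,w_q\to-\infty$. The limiting matrix has a unique stationary law, supported on $\{1,2\}$, so $t$ and $\omega_s$ converge. Letting also $w_2\to-\infty$ identifies the constant value of $\omega_s$ as $-\mathbb E\rho'(Z)$.

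Put $\psi(y)=(\rho(y)-\rho(y-c))/\varepsilon$. This function is analytic, and $\psi'$ is positive and bounded. The two-level kernel is $r_2=e^\psi/(z+e^\psi)$ and $r_1=z/(z+e^\psi)$, where $z>0$ is arbitrary. Stationarity and the identity $\mathbb E\rho'(Y_1-a_V)=\mathbb E\rho'(Z)$ read
$$t_1\,\mathbb Er_2(Z)=t_2\,\mathbb Er_1(c+Z),\qquad t_1\,\mathbb E[(r_2\psi')(Z)]=t_2\,\mathbb E[(r_1\psi')(c+Z)].\tag{17}$$

*Step 2: Cauchy transforms.* The map $y\mapsto x=e^{\psi(y)}$ is an analytic diffeomorphism onto an open interval $\mathcal I\subset(0,\infty)$. Let $\mu_1$ and $\mu_2$ be the images of $e^{\psi(y)}\varphi(y)\,dy$ and $\varphi(y-c)\,dy$, and put $\gamma(x)=\psi'(y)$. The four measures $\mu_i$ and $\gamma\mu_i$ are finite and have positive analytic densities on $\mathcal I$.

Write $\mathsf S[\mu](z)=\int(x-z)^{-1}\,d\mu(x)$. Dividing the identities in (17) gives
$$\mathsf S[\gamma\mu_1]\,\mathsf S[\mu_2]=\mathsf S[\gamma\mu_2]\,\mathsf S[\mu_1]\tag{18}$$
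on the negative real axis, and hence on the upper half-plane.

Each transform extends analytically from above across $\mathcal I$, where its imaginary part is $\pi$ times the density. So $N_i=\mathsf S[\gamma\mu_i]-\gamma\,\mathsf S[\mu_i]$ is real and analytic on $\mathcal I$. By (18),
$$N_1\,\mathsf S[\mu_2]=N_2\,\mathsf S[\mu_1]\quad\text{on }\mathcal I.$$
If $N_1\equiv0$, then $\mathsf S[\gamma\mu_1]/\mathsf S[\mu_1]$ is real on $\mathcal I$. Otherwise the zeros of $N_1$ are isolated, and $\mathsf S[\mu_2]/\mathsf S[\mu_1]$ is real on $\mathcal I$.

*Step 3: a real ratio is constant.* In either case, the two transforms have arguments in $(0,\pi)$ on the upper half-plane. The difference of these arguments is a bounded harmonic function. It tends to zero at every point of $\mathcal I$, because the ratio is real there and both imaginary parts are positive. It also tends to zero at real points outside $\overline{\mathcal I}$, where both transforms are nonzero and have the same sign.

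A bounded harmonic function on the half-plane with zero boundary values off a finite set vanishes. So the ratio is constant, and the two measures are proportional.

If $\gamma\mu_1$ is proportional to $\mu_1$, then $\psi'$ is constant. If $\mu_2$ is proportional to $\mu_1$, then $e^{\psi(y)}$ is proportional to $\varphi(y-c)/\varphi(y)$. In both cases $\psi''\equiv0$, so $c$ is a period of $\rho''$. This contradicts the choice of the slice and completes the proof of Theorem 4. ∎
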